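# How Far Side Information Moves the Square-Root Barrier in Convex Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis (robust PCA) separates a low rank matrix from sparse errors. When a constant fraction of the entries is corrupted, the standard convex program can fail on incoherent $n\times n$ matrices of rank of order $\sqrt n$. We determine how far this barrier moves when the program is given $d$ row and column features, as proposed by Chiang, Hsieh and Dhillon. Suppose each entry is corrupted independently with a fixed probability $\rho<1/2$, by arbitrary values. Let $\ell=n/d$ be an integer, and put $I=-\log(2\sqrt{\rho(1-\rho)})$. In the worst case over maximally incoherent features and incoherent matrices, the optimally tuned program recovers ranks up to
$$\sqrt n\,\exp\big((\tfrac12+o(1))I\ell^2\big)$$
and no further, provided $\ell\to\infty$ and $I\ell^2\le(1-\epsilon)\log n$. The lower bound is an explicit instance on which every regularization weight fails. The matching guarantee holds for all incoherent features, and in this range it improves the earlier rank bound by a factor exponential in $(n/d)^2$. The instance also shows that the earlier guarantee is false at its stated weight $1/\sqrt n$, and we give a weight that repairs it.

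## 1. Introduction

Robust PCA is a standard model for data that are low rank apart from gross errors. One observes an $n\times n$ matrix
$$R=L_0+S_0,$$
with $L_0$ of rank $r$ and $S_0$ sparse, and asks for $L_0$. Principal Component Pursuit (PCP) minimizes a weighted sum of a nuclear norm and an $\ell_1$ norm. It tolerates a constant fraction of randomly located errors for $r$ up to order $n/\log^2n$ (Candès et al., 2011).

That guarantee needs *joint incoherence*: the entries of the polar factor of $L_0$ must be smaller than about $1/\sqrt n$. For a positive semidefinite matrix, such as the membership matrix of a clustering, the largest of these entries is at least $r/n$. The guarantee then stops below rank $\sqrt n$. Chen (2015) showed that joint incoherence cannot be dropped by any efficient algorithm if planted clique is hard.

Chiang, Hsieh and Dhillon (2016) added $d$-dimensional row and column features to PCP, and called the resulting program PCPF. Their rank bound gains a factor of about $n/d$. It still assumes joint incoherence, however. For positive semidefinite matrices it allows only rank $n/\sqrt{d\log n\log d}$, a gain of about $\sqrt{n/d}$.

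In this paper we show that the true worst-case gain is exponential in $(n/d)^2$, and we find the constant in the exponent. The extremal features are indicators of groups of $\ell=n/d$ entities. They repeat each unknown $\ell^2$ times, so that a majority vote errs with probability about $e^{-I\ell^2}$. Most of our work goes into showing that all other incoherent features do as well, although they offer no repeated entries to vote on. Our contributions are the following.

- We construct positive semidefinite matrices, with perfectly incoherent features, on which PCPF fails for every weight (Theorem 1).
- We prove a recovery guarantee with the same exponent for all incoherent features, every fixed $\rho<1/2$, and arbitrary error values at random locations (Theorem 2).
- We deduce the worst-case rank threshold of PCPF (Corollary 1). If $I\ell^2\sim\beta\log n$ with $0<\beta<1$, it is $n^{(1+\beta)/2+o(1)}$. The earlier bound for positive semidefinite matrices is below $\sqrt n$ throughout this range.
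- We give a counterexample to Theorem 1 of Chiang et al. (2016) as stated, and repair that theorem by changing the weight.

**Connection to prior work.** Without features, Chen et al. (2013) handle every $\rho<1/2$ under joint incoherence. With features, Niranjan et al. (2017) avoid joint incoherence but allow only $O(n/d)$ errors per row and column. Xue et al. (2017) study another non-convex method. We know of no earlier guarantee that, at a constant corruption rate, covers positive semidefinite matrices of rank much above $n/\sqrt d$ in the range considered here. In matrix completion with features the question does not arise, because joint incoherence is unnecessary there (Chen, 2015).

When $(n/d)^2$ exceeds a large multiple of $\log n$, the theory of $\ell_1$ row sampling applies to the whole feature space (Talagrand, 1990; Cohen & Peng, 2015), and low rank is not needed. Our subject is the range between that regime and $d=n$.

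We borrow several ideas. Block instances appear in the lower bounds of Candès & Tao (2010) and Chen (2015). Our passage to random signs is the contraction argument of Ledoux & Talagrand (1991), used as in the row sampling papers above. Our tail estimate follows the mean-field approach to nonlinear large deviations (Chatterjee & Dembo, 2016; Eldan, 2018), with an energy increment in the style of Frieze & Kannan (1999).

**Organization of the paper.** Section 2 fixes the model, and Section 3 states the results. Section 4 reduces the recovery guarantee to four lemmas and discusses its scope. Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Problem Setup

Let $n\ge2$. Let $X,Y\in\mathbb R^{n\times d}$ have orthonormal columns, with rows $\mathbf x_i$ and $\mathbf y_j$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\circ$, and scalar functions of matrices are all entrywise.

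### 2.1. Robust PCA with Features

For a weight $\lambda>0$, PCPF is the program
$$\min_{H,S}\ \|H\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad XHY^T+S=R.\tag{1}$$
It *recovers* $L_0=XH_0Y^T$ if $(H_0,S_0)$ is its unique minimizer.

### 2.2. Assumptions

**Feasibility Condition.** We assume $L_0=XH_0Y^T$, where $H_0$ has rank $r$ and reduced SVD $U\Sigma V^T$.

**Incoherence Condition.** For all $i,j$,
$$\|U^T\mathbf x_i\|_2^2,\ \|V^T\mathbf y_j\|_2^2\le\frac{\mu_0r}{n},\qquad \|\mathbf x_i\|_2^2,\ \|\mathbf y_j\|_2^2\le\frac{\mu_1d}{n}.$$
Unlike Chiang et al., we do not include joint incoherence in $\mu_0$. We set
$$\gamma=\|XUV^TY^T\|_\infty,\qquad \tau=(\mu_1d/n)^2 .$$
By Cauchy–Schwarz,
$$\gamma\le\mu_0r/n,\qquad\gamma^2\le\mu_0\mu_1rd/n^2.\tag{2}$$

**Corruption Model.** The matrices $X,Y,L_0$ are fixed. Each entry then belongs to $\Omega$ independently with probability $\rho\in(0,1/2)$. The matrix $S_0$ vanishes outside $\Omega$. Its values on $\Omega$ are arbitrary, may be zero, and may depend on $\Omega$. We write
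$$I(\rho)=-\log\big(2\sqrt{\rho(1-\rho)}\big).$$

## 3. Main Results

We start with the hard instance. Let $n=d\ell$, and divide the indices into $d$ groups of size $\ell$. The *group features* are
$$X=Y=I_d\otimes\mathbf 1_\ell/\sqrt\ell .$$
They have $\mu_1=1$ and $\tau=\ell^{-2}$.

Choose $r$ disjoint clusters, each a union of $k$ groups. The *cluster matrix* has entry $1$ when $i$ and $j$ lie in a common cluster, and $0$ otherwise. It is feasible and positive semidefinite, with rank $r$ and
$$\mu_0=\frac d{rk},\qquad\gamma=\frac1{k\ell}.$$
Finally, let $p_\ell=\Pr(\mathrm{Bin}(\ell^2,\rho)>\ell^2/2)$. By Cramér's theorem, $p_\ell=e^{-(I(\rho)+o(1))\ell^2}$ as $\ell\to\infty$.

**Theorem 1** (Failure for Every Weight). *Take the group features, let $S_0$ be the indicator matrix of $\Omega$, and put*
$$\lambda_+=\ell\sqrt{\frac2{d\,p_\ell}}.$$

*a. With probability at least $1-e^{-d^2p_\ell/8}$, the pair $(H_0,S_0)$ is not optimal in (1) for any feasible $L_0$ and any $\lambda>\lambda_+$.*

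*b. If $L_0$ is a cluster matrix and $\lambda<\gamma$, then $(H_0,S_0)$ is not optimal. This part holds for every $S_0$.*

*Hence, on the event in part a, no weight recovers any cluster matrix with $\gamma>\lambda_+$.*

So a guarantee for PCPF over all incoherent features cannot allow $\gamma$ or $\lambda$ above $e^{(I(\rho)+o(1))/(2\tau)}/\sqrt d$. The next theorem reaches this exponent.

**Theorem 2** (Exact Recovery of PCPF). *For every $\rho\in(0,1/2)$ and $0<\kappa<I(\rho)$ there is $c=c(\rho,\kappa)\in(0,1)$ with the following property. Suppose the assumptions of Section 2.2 hold and*
$$\mu_0\mu_1\,rd\log n\le cn^2,\qquad \frac\gamma c\le\lambda\le\frac{c}{\sqrt{d\,e^{-\kappa/\tau}+\log n}}.\tag{3}$$
*Then with probability at least $1-n^{-10}$, PCPF recovers $L_0$ simultaneously for all $S_0$ supported in $\Omega$.*

The largest weight allowed in (3) does not depend on $L_0$. By (2), that weight satisfies (3) as soon as
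$$\mu_0r\le\frac{c^4}2\min\left\{\frac{n^2}{\mu_1d\log n},\ \ \frac n{\sqrt d}\exp\Big(\frac{\kappa\,n^2}{2\mu_1^2d^2}\Big)\right\}.\tag{4}$$
This condition does not involve joint incoherence. Its first term is the bound of Chiang et al. with one logarithm removed. Its second term is the new position of the square-root barrier.

To combine the two theorems, let $r^*$ be the largest $r\le d$ with the following property. For all features with $\mu_1=1$, and every feasible $L_0$ of rank at most $r$ with $\mu_0\le2$, there is a weight for which, with probability at least $1/2$, PCPF recovers $L_0$ for all $S_0$ supported in $\Omega$.

**Corollary 1** (Worst-Case Rank Threshold). *Fix $\rho\in(0,1/2)$, write $I=I(\rho)$, and let $n=d\ell\to\infty$ with $\ell$ an integer.*

*a. If $\ell$ is bounded, then $r^*=\Theta(\sqrt n)$.*

*b. If $\ell\to\infty$ and $\limsup I\ell^2/\log n<1$, then*
$$r^*=\sqrt n\,\exp\big((\tfrac12+o(1))I\ell^2\big).$$

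*c. If $\liminf I\ell^2/\log n>1$, then $r^*=\Theta(d)$.*

Thus a reduction of the dimension by a factor of order $\sqrt{\log n}$ takes the threshold from $\sqrt n$ to $n^{1-o(1)}$, through every intermediate power.

### 3.1. Choosing the Weight

In our notation, Theorem 1 of Chiang et al. (2016) asserts recovery at $\lambda=1/\sqrt n$, for a small corruption rate, whenever
$$\max\{\mu_0r,\ n^2\gamma^2\}\,\mu_1d\log n\log d\le\rho_rn^2,\tag{5}$$
where $\rho_r$ is a universal constant.

This statement is false. Take $n=m^5$, $d=m^3$, $\ell=m^2$, and the cluster matrix with $r=k=1$. The left side of (5) is $15m^9\log^2m=o(n^2)$. But $\gamma=m^{-2}>1/\sqrt n$, so Theorem 1b shows that recovery fails for every $S_0$. The gap lies in their Lemma 2c, whose proof needs $\gamma=O(\lambda)$. Condition (5) does not imply this.

Changing the weight repairs the statement. If $d\ge2$ and $\rho_r$ is small enough, then (5) implies (3) with $\lambda=c/\sqrt{d+\log n}$. Their model of a uniformly random support of fixed size is covered as well. Indeed, except with exponentially small probability, $\Omega$ contains such a support of any given size up to $\rho n^2/2$.

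## 4. Outline of the Proof

We now prove Theorem 2 from four lemmas. The first replaces arbitrary errors by symmetric ones, and the second says what a dual certificate must achieve. The last two show that a certificate produced by a fixed number of gradient steps achieves it.

From now on, $C$ denotes constants that depend only on $\rho$ and $\kappa$. Fix $\rho<\rho_1<\rho_2<1/2$ with $I(\rho_2)>\kappa$, and put
$$\theta=\frac{\rho_1-\rho}{1-\rho},\qquad t=\frac\theta{40},\qquad q=10\log n.$$
We use two spaces of $n\times n$ matrices,
$$Q=\{XDY^T: D\in\mathbb R^{d\times d}\},\qquad T=\{X(UD_1^T+D_2V^T)Y^T:D_1,D_2\in\mathbb R^{d\times r}\}.$$
Their orthogonal projections satisfy
$$\|\mathcal P_Q(\mathbf e_i\mathbf e_j^T)\|_F^2=\|\mathbf x_i\|_2^2\|\mathbf y_j\|_2^2\le\tau,\tag{6}$$
$$\|\mathcal P_T(\mathbf e_i\mathbf e_j^T)\|_F^2\le\|U^T\mathbf x_i\|_2^2\|\mathbf y_j\|_2^2+\|\mathbf x_i\|_2^2\|V^T\mathbf y_j\|_2^2\le\frac{2\mu_0\mu_1rd}{n^2}.\tag{7}$$
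Entries are indexed by $e=(i,j)$.

### 4.1. Reduction to Symmetric Errors

Let $\xi_e=1$ on $\Omega$ and $\xi_e=-1$ elsewhere. Define
$$\mathcal B=\Big\{\Delta\in Q:\ \frac\theta2\|\Delta\|_1+\frac{1-\theta}\lambda\|\Delta-\mathcal P_T\Delta\|_*\le1\Big\},$$
$$f=\sup_{\Delta\in\mathcal B}\sum_e\big((1-\theta)\xi_e+\theta\big)|\Delta_e|.$$

Let $g$ be an $n\times n$ standard Gaussian matrix. Choose $0<a_2<a_1$ with $\Pr(g_e>a_1)=\rho_1$ and $\Pr(g_e>a_2)=\rho_2$. Let $\psi$ be the odd continuous function that is $0$ on $[0,a_2]$, affine on $[a_2,a_1]$, and $1$ beyond $a_1$. Write $\Lambda$ for its Lipschitz constant. Set
$$\zeta=\psi(g),\qquad w=1-|\zeta|,\qquad \tilde f=\sup_{\Delta\in\mathcal B}\sum_e\big(\zeta_e\Delta_e-w_e|\Delta_e|\big).$$
Here $\zeta$ is a smoothed matrix of random error signs, and $w$ marks the clean entries.

**Lemma 1** (Reduction). *If $\gamma\le\theta\lambda/2$ and $f<1$, then PCPF recovers $L_0$ for all $S_0$ supported in $\Omega$. Moreover, $\mathbb Ef^q\le\mathbb E\tilde f^q$.*

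### 4.2. Dual Certification

Let $\mathcal S_a(x)=\mathrm{sgn}(x)(|x|-a)_+$ denote soft thresholding.

**Lemma 2** (Dual Certification). *Suppose $\|u\|_\infty\le1$, and let $Z=\mathcal P_Q(\zeta-w\circ u)$ and $W=\mathcal S_{2t}(Z)$. Then*
$$\tilde f\le\frac1{10}+\frac2\theta\|\mathcal P_TW\|_\infty+\frac\lambda{1-\theta}\|W\|.$$

Only the entries of $Z$ that exceed $2t$ contribute to the spectral norm. A large weight is therefore admissible if such entries are rare.

### 4.3. Construction of the Certificate

Let $\phi(x)=\max\{-1,\min\{x,1\}\}$. Starting from $z^0=0$, define
$$z^{k+1}=z^k+\mathcal P_Q\big(\zeta-w\circ\phi(z^k)\big).\tag{8}$$
After $K$ steps, take $u=K^{-1}\sum_{k<K}\phi(z^k)$. Then $\|u\|_\infty\le1$, and summing (8) gives $Z=z^K/K$.

### 4.4. Validity of the Certificate

The central estimate says that a large entry of $Z$ is as rare, in the exponent, as a wrong majority among $1/\tau$ votes.

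**Lemma 3** (Entrywise Tail). *There is $K=K(\rho,\kappa)$ such that $Z$ is an odd, $2\Lambda$-Lipschitz function of $g$ in Frobenius norm, and for all $i,j$,*
$$\Pr(|Z_{ij}|>t)\le C\|\mathbf x_i\|_2^2\|\mathbf y_j\|_2^2\,e^{-\kappa/\tau}.$$

**Lemma 4** (Norm Bounds). *For this $K$,*
$$\big(\mathbb E\|\mathcal P_TW\|_\infty^q\big)^{1/q}\le C\sqrt{\frac{\mu_0\mu_1rd\log n}{n^2}},\qquad \big(\mathbb E\|W\|^q\big)^{1/q}\le C\sqrt{d\,e^{-\kappa/\tau}+\log n}.$$

*Proof of Theorem 2.* Take $c\le\theta/2$ small enough. By (3) and Lemmas 2 and 4, $(\mathbb E\tilde f^q)^{1/q}\le3/10<1/e$. Lemma 1 and Markov's inequality give $\Pr(f\ge1)\le e^{-q}=n^{-10}$. When $f<1$, Lemma 1 gives recovery. □

### 4.5. Discussions

The certificate of Chiang et al. bounds the spectral norm of the whole sign matrix of $S_0$. That norm is of order $\sqrt n$ whatever the features are, which forces $\lambda=O(1/\sqrt n)$. In our certificate the clean entries first cancel the errors inside $Q$, and the nuclear norm pays only for the places where cancellation fails.

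Theorem 1 concerns PCPF and worst-case features. For other algorithms, the reduction of Chen (2015) gives a weaker, conditional statement. Let $B$ be a $d\times d$ matrix of independent $\mathrm{Ber}(\rho^{\ell^2})$ entries, with a $k\times k$ principal block overwritten by ones. Then $B\otimes\mathbf 1_\ell\mathbf 1_\ell^T$ has the law of an observation $R$ in our model. To see this, let $L_0$ be the rank-one cluster matrix. Let $S_0$ be the indicator of those products of two groups that lie entirely in $\Omega$ and outside the planted block.

An algorithm that works at $\mu_0r=d/k$ therefore finds the block. Suppose blocks of size $d^{1/2-\epsilon}$ are hard to find at density $d^{-o(1)}$, for every $\epsilon>0$. Then no polynomial-time algorithm reaches $\mu_0r=n^{1/2+\Omega(1)}$ when $\ell^2=o(\log n)$. For unbounded $\ell$ this hypothesis goes beyond the usual planted clique conjecture. We do not claim that the constant $I(\rho)/2$ is optimal among all efficient algorithms.

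## 5. Conclusions

At a constant corruption rate, incoherent features move the square-root barrier of convex robust PCA by a factor exponential in $(n/d)^2$, until the rank is comparable to $d$. Group indicators are the worst features to leading order in the exponent, and no choice of weight does better on them. The exponent is sharp, but our constant $c(\rho,\kappa)$ is very small, and useful finite-size constants remain to be found.

## 6. Appendix

### 6.1. Preliminaries

Let $g'$ be an independent copy of $g$. For a random variable $F$, write $\|F\|_{L^p}=(\mathbb E|F|^p)^{1/p}$. We use two published inequalities.

**Proposition 1** (Maurey–Pisier; Pisier, 1986). *If $F$ is a Lipschitz map between Euclidean spaces and $\Phi$ is convex, then*
$$\mathbb E\,\Phi\big(F(g)-\mathbb EF(g)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2DF(g)g'\big).$$

For scalar $F$ and $p\ge1$, this gives
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F\|_F\big\|_{L^p}.\tag{9}$$
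We also use the standard Gaussian concentration bound $\Pr(|F-\mathbb EF|>x)\le2e^{-x^2/(2L^2)}$ for $L$-Lipschitz $F$.

**Proposition 2** (Bandeira & van Handel, 2016). *If a fixed $M\in\{0,1\}^{n\times n}$ has at most $m$ ones in each row and column, then $\mathbb E\|M\circ g\|\le C(\sqrt m+\sqrt{\log n})$.*

### 6.2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1a.* A *cell* is a product of two groups. Call it *bad* if more than half of its entries lie in $\Omega$. Let $B\in\{0,1\}^{d\times d}$ mark the bad cells, and let $N$ be their number. Since $N\sim\mathrm{Bin}(d^2,p_\ell)$, we have $N\ge d^2p_\ell/2$ with the stated probability.

The pair
$$\big(H_0+\ell B,\ \ S_0-B\otimes\mathbf 1_\ell\mathbf 1_\ell^T\big)$$
is feasible. In each bad cell it turns corrupted entries into $0$ and clean entries into $-1$, so the $\ell_1$ norm falls by at least $N$ in total. The nuclear norm rises by at most $\ell\|B\|_*\le\ell\sqrt{dN}$. The objective therefore decreases whenever $\lambda>\ell\sqrt{d/N}$, and $\ell\sqrt{d/N}\le\lambda_+$. □

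*Proof of Theorem 1b.* We have $\|H_0\|_*=rk\ell$ and $\|L_0\|_1=r(k\ell)^2$. If $\lambda<1/(k\ell)$, the feasible pair $(0,R)$ has objective at most
$$\lambda\|L_0\|_1+\lambda\|S_0\|_1<\|H_0\|_*+\lambda\|S_0\|_1.\qquad\square$$

*Proof of Corollary 1.* By (4), for each $0<\kappa<I$ there is $c'>0$ with
$$r^*\ge\Big\lfloor\min\Big\{d,\ \frac{c'd\ell^2}{\log n},\ c'\sqrt{n\ell}\,e^{\kappa\ell^2/2}\Big\}\Big\rfloor.$$
In case c, choose $\kappa$ so that $\kappa\ell^2\ge\log n$ for large $n$. The last two terms are then $\Omega(d)$ and tend to infinity, which proves the claim. In cases a and b the last term is eventually the smallest. This gives the lower bounds on $r^*$, on letting $\kappa\uparrow I$ in case b.

For the upper bounds in these two cases, let $r=\lfloor n\lambda_+\rfloor+1$. Since $n\lambda_+=\ell^{3/2}\sqrt{2n/p_\ell}=o(d)$, we may form the cluster matrix with $k=\lfloor d/r\rfloor$. It has $\mu_0\le2$ and $\gamma\ge r/n>\lambda_+$. Also $d^2p_\ell\to\infty$. Theorem 1 gives $r^*\le\ell^{3/2}\sqrt{2n/p_\ell}$, as required. □

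### 6.3. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Any other feasible point corresponds to $(L_0+\Delta,S_0-\Delta)$ with $0\ne\Delta\in Q$. By the subgradient inequality, the nuclear norm increases by at least
$$\langle XUV^TY^T,\Delta\rangle+\|\Delta-\mathcal P_T\Delta\|_*.$$
The $\ell_1$ norm increases by at least $-\sum_e\xi_e|\Delta_e|$. So the objective increases by at least
$$\|\Delta-\mathcal P_T\Delta\|_*-\gamma\|\Delta\|_1-\lambda\sum_e\xi_e|\Delta_e|.\tag{10}$$
By homogeneity, $f<1$ implies
$$\lambda\sum_e\xi_e|\Delta_e|+\frac{\lambda\theta}{2(1-\theta)}\|\Delta\|_1<\|\Delta-\mathcal P_T\Delta\|_*.$$
Hence (10) is positive, which proves the first claim.

For the second claim, note that all suprema below are nonnegative, because $0\in\mathcal B$. Form $\xi'$ from $\xi$ by independently changing each $-1$ to $+1$ with probability $\theta$. Then $\Pr(\xi'_e=1)=\rho_1$ and $\mathbb E[\xi'_e\mid\xi]=(1-\theta)\xi_e+\theta$.

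The law of $\xi'$ is also obtained by setting $\xi'_e=1$ exactly when $\zeta_e=1$. In that coupling, $\xi'_e\le2(\zeta_e)_+-1=\zeta_e-w_e$. Jensen's inequality and monotonicity give
$$\mathbb Ef^q\le\mathbb E\Big(\sup_{\Delta\in\mathcal B}\sum_e(\zeta_e-w_e)|\Delta_e|\Big)^q.$$

Condition on $|\zeta|$, so that the signs of $\zeta$ are independent and symmetric. We replace $\zeta_e|\Delta_e|$ by $\zeta_e\Delta_e$, one entry at a time. Fix the other signs, collect all other terms in $G(\Delta)$, and put
$$s_\pm=\sup_{\Delta\in\mathcal B}\big(G(\Delta)\pm|\zeta_e|\Delta_e\big).$$
Then
$$\sup_{\mathcal B}\big(G+|\zeta_e||\Delta_e|\big)=\max\{s_+,s_-\},\qquad\sup_{\mathcal B}\big(G-|\zeta_e||\Delta_e|\big)\le\min\{s_+,s_-\}.$$
So no replacement decreases the expected $q$-th power. After the last one we obtain $\mathbb E\tilde f^q$. □

*Proof of Lemma 2.* For $\Delta\in Q$,
$$\sum_e\big(\zeta_e\Delta_e-w_e|\Delta_e|\big)\le\langle\zeta-w\circ u,\Delta\rangle=\langle Z,\Delta\rangle.$$
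Moreover,
$$\begin{aligned}\langle Z,\Delta\rangle&=\langle Z-W,\Delta\rangle+\langle\mathcal P_TW,\Delta\rangle+\langle W,\Delta-\mathcal P_T\Delta\rangle\\&\le\big(2t+\|\mathcal P_TW\|_\infty\big)\|\Delta\|_1+\|W\|\,\|\Delta-\mathcal P_T\Delta\|_*.\end{aligned}$$
The claim follows from the definition of $\mathcal B$ and $4t/\theta=1/10$. □

### 6.4. Preliminary Lemmas

Fix $\kappa<\kappa_1<\kappa_2<I(\rho_2)$, and let $w_0=\mathbb Ew_e>0$. By (6),
$$|z_{ij}|\le\|\mathbf x_i\|_2\|\mathbf y_j\|_2\|z\|_F\le\sqrt\tau\,\|z\|_F\qquad\text{for all }z\in Q.\tag{11}$$

On $Q$, the step (8) is the map $z\mapsto\mathcal P_Q(z-w\circ\phi(z)+\zeta)$. It is nonexpansive in $z$ for any weights in $[0,1]$. For fixed $z$, it is $2\Lambda$-Lipschitz in $g$. Also, $\zeta$ is odd in $g$ and $w$ is even. By induction,
$$z^k\text{ is an odd, }2k\Lambda\text{-Lipschitz function of }g.\tag{12}$$

To prove Lemma 3, we will condition on a large entry of $z^K$ and compare (8) with the same iteration run on conditional means. For an event $\mathcal E$, let $\mathbb E_{\mathcal E}$ denote conditional expectation, and put $\bar\zeta=\mathbb E_{\mathcal E}\zeta$ and $\bar w=\mathbb E_{\mathcal E}w$. Let $\bar z^k$ be the deterministic iterates (8) with $(\bar\zeta,\bar w)$ in place of $(\zeta,w)$.

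The first lemma finds a subevent on which linear statistics are nearly constant.

**Lemma 5.** *Suppose $\tau$ is small enough in terms of $\kappa_1$ and $\kappa_2$. Every event $\mathcal E_0$ with $\Pr(\mathcal E_0)\ge e^{-\kappa_1/\tau}$ contains an event $\mathcal E$ such that $\Pr(\mathcal E)\ge e^{-\kappa_2/\tau}$, $\|\bar w-w_0\|_F\le C/\sqrt\tau$, and*
$$\mathbb E_{\mathcal E}|\langle v,\zeta-\bar\zeta\rangle|\le2\tau^{1/4},\qquad\mathbb E_{\mathcal E}|\langle v,w-\bar w\rangle|\le2\tau^{1/4}$$
*for every deterministic $v$ with $\|v\|_F^2\le\tau$.*

*Proof.* View $\omega=(\zeta,w-w_0)$ as a centered vector in $\mathbb R^{2n^2}$, and let $m_{\mathcal E}=\mathbb E_{\mathcal E}\omega$. Hoeffding's lemma, applied to each independent pair $(\zeta_e,w_e-w_0)$, gives $\mathbb Ee^{\langle v,\omega\rangle}\le e^{\|v\|_2^2}$. By Jensen's inequality,
$$\langle v,m_{\mathcal E}\rangle\le\|v\|_2^2+\log(1/\Pr(\mathcal E)).$$
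Taking $v=m_{\mathcal E}/2$ yields
$$\|m_{\mathcal E}\|_2^2\le4\log(1/\Pr(\mathcal E)).\tag{13}$$

For $\mathcal E\subseteq\mathcal E_0$ of positive probability, define
$$D(\mathcal E)=-\log\Pr(\mathcal E\mid\mathcal E_0),\qquad\Psi(\mathcal E)=\sqrt\tau\,\|m_{\mathcal E}\|_2^2-D(\mathcal E).$$
If $\tau\le1/64$, then (13) gives $\Psi\le4\kappa_1/\sqrt\tau-D/2$. Also $\Psi(\mathcal E_0)\ge0$. Choose $\mathcal E$ with $\Psi(\mathcal E)\ge\sup\Psi-1$. Then $D(\mathcal E)\le8\kappa_1/\sqrt\tau+2$, so $\Pr(\mathcal E)\ge e^{-\kappa_2/\tau}$ for small $\tau$. The bound on $\bar w-w_0$ follows from (13).

Now let $v\in\mathbb R^{2n^2}$ satisfy $\|v\|_2^2\le\tau$. Split $\mathcal E$ into $\mathcal E_+$ and $\mathcal E_-$ according to whether $\langle v,\omega-m_{\mathcal E}\rangle$ is positive. Let $\pi_\pm$ be their conditional probabilities. If one of these is zero, the centered variable vanishes almost surely on $\mathcal E$, and we are done. Otherwise,
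$$1\ge\sum_\pm\pi_\pm\Psi(\mathcal E_\pm)-\Psi(\mathcal E)\ge\sqrt\tau\sum_\pm\pi_\pm\|m_{\mathcal E_\pm}-m_{\mathcal E}\|_2^2-\log2.$$
Therefore
$$\mathbb E_{\mathcal E}|\langle v,\omega-m_{\mathcal E}\rangle|=\sum_\pm\pi_\pm|\langle v,m_{\mathcal E_\pm}-m_{\mathcal E}\rangle|\le\sqrt\tau\,(2/\sqrt\tau)^{1/2}\le2\tau^{1/4}.\qquad\square$$

The rate $I(\rho)$ enters through the next lemma.

**Lemma 6.** *There is $A=A(\rho,\kappa)$ such that, whenever $\Pr(\mathcal E)\ge e^{-\kappa_2/\tau}$,*
$$\|\bar z^k\|_F\le2A/\sqrt\tau\quad\text{and}\quad\|\bar z^k\|_\infty\le2A\qquad\text{for all }k.$$

*Proof.* Let $h(x)=\int_0^x\phi$ be the Huber function. It satisfies $h(x)\ge|x|-1/2$ and $h(x)\ge\frac12\min\{x^2,|x|\}$.

Put $I_2=I(\rho_2)$ and $s=\frac12\log\frac{1-\rho_2}{\rho_2}$, so that $\rho_2e^s+(1-\rho_2)e^{-s}=e^{-I_2}$. Choose $v_0\in(0,1]$, and then $A\ge1/v_0$, such that
$$sv_0\le1,\qquad\frac{sw_0}{2v_0}\ge\kappa_2+s^2,\qquad\frac s{2A}\le(I_2-\kappa_2)v_0^2.$$
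We claim that
$$\mathbb E\exp\Big(s\zeta_ev-\frac sAw_eh(Av)\Big)\le e^{-\kappa_2v^2}\qquad\text{for }|v|\le1.\tag{14}$$

Suppose first that $|v|\ge v_0$. The variable $\zeta_e\,\mathrm{sgn}(v)-w_e$ is at most $1$, and it equals $-1$ with probability $1-\rho_2$. Its exponential moment at $s$ is thus at most $e^{-I_2}$. By concavity of $x\mapsto x^{|v|}$ and the first bound on $h$, the left side of (14) is at most
$$e^{s/(2A)-I_2|v|}\le e^{-\kappa_2v^2}.$$

Suppose next that $|v|\le v_0$. Then $h(Av)/A\ge v^2/(2v_0)$. The variable $\eta=s\big(\zeta_ev-w_ev^2/(2v_0)\big)$ satisfies $|\eta|\le s|v|\le1$. Hence
$$\mathbb Ee^\eta\le1+\mathbb E\eta+\mathbb E\eta^2\le1-\kappa_2v^2.$$
This proves (14).

For $z\in Q$, define
$$J(z)=\sum_e\big(\zeta_ez_e-w_eh(z_e)\big),\qquad\bar J(z)=\mathbb E_{\mathcal E}J(z).$$
If $\|z\|_F=A/\sqrt\tau$, then $\|z\|_\infty\le A$ by (11). Independence and (14) give $\mathbb Ee^{sJ(z)/A}\le e^{-\kappa_2/\tau}$. Consequently,
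$$e^{s\bar J(z)/A}\le\mathbb E_{\mathcal E}e^{sJ(z)/A}\le1.$$

So the concave function $\bar J$ vanishes at $0$ and is nonpositive on the sphere of radius $A/\sqrt\tau$ in $Q$. It is then nonpositive outside that sphere, and it has a maximizer $z^*\in Q$ with $\|z^*\|_F\le A/\sqrt\tau$.

The iteration for $\bar z^k$ is gradient ascent on $\bar J$ within $Q$. It fixes $z^*$ and is nonexpansive, so $\|\bar z^k-z^*\|_F\le\|z^*\|_F$. This gives the first bound, and (11) gives the second. □

We now fix $K=\lceil(2A+1)/t\rceil$. The last lemma controls the contribution of the small coefficients of $\mathcal P_Q$.

**Lemma 7.** *Let $\tau,\delta\in(0,1]$ and $k\le K$. Let $b$ be deterministic, with $\|b\|_F^2\le\tau$ and $\|b\|_\infty\le\delta\tau$. Then the variable $\Gamma=\langle b,\ w\circ\phi(z^k)-w_0z^k\rangle$ satisfies*
$$\|\Gamma\|_{L^{1/\tau}}\le C(\sqrt\tau+\delta).$$

*Proof.* Write $z=z^k$. By (12), $\Gamma$ is Lipschitz and odd in $g$, so its mean is zero. Let hats denote values at a point $\hat g$ near $g$. Since $\phi(x)=x-\mathcal S_1(x)$,
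$$\hat\Gamma-\Gamma=\langle b\circ\phi(\hat z),\hat w-w\rangle+\langle b\circ(w-w_0),\hat z-z\rangle-\langle b\circ w,\mathcal S_1(\hat z)-\mathcal S_1(z)\rangle.$$
In the second term, $\hat z-z\in Q$. In the third, only entries with $|z_e|\ge1$ contribute when $\hat g$ is close enough to $g$. Letting $\hat g\to g$, we get almost everywhere
$$\|\nabla\Gamma\|_F\le C(G_1+G_2),\qquad G_1=\|b\circ z\|_F,\qquad G_2=\|\mathcal P_Q(b\circ(w-w_0))\|_F.$$

Both $G_1$ and $G_2$ are $C\delta\tau$-Lipschitz in $g$. By (9), (11) and (12), $\mathbb Ez_e^2\le C\tau$, so $\mathbb EG_1^2\le C\tau^2$. Independence of the $w_e$ and (6) give $\mathbb EG_2^2\le\tau^2$.

Applying (9) with $p=1/\tau$ to $G_1$ and $G_2$ gives
$$\|G_1+G_2\|_{L^{1/\tau}}\le C(\tau+\delta\sqrt\tau).$$
Applying it once more, to $\Gamma$, proves the lemma. □

### 6.5. Proof of Lemma 3

Oddness and the Lipschitz bound follow from (12). We first show that, for $\tau$ below a constant depending only on $\rho$ and $\kappa$, every entry satisfies
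$$\Pr(|Z_{ij}|>t)<e^{-\kappa_1/\tau}.\tag{15}$$

Suppose this fails for some $(i,j)$. Apply Lemma 5 to $\mathcal E_0=\{|Z_{ij}|>t\}$ to obtain $\mathcal E$, and set
$$\epsilon_k=\max_e\mathbb E_{\mathcal E}|z_e^k-\bar z_e^k|.$$
On $\mathcal E$ we have $|z_{ij}^K|>2A+1$, while $|\bar z_{ij}^K|\le2A$ by Lemma 6. Thus $\epsilon_K\ge1$. We will show that $\epsilon_K$ is small.

Fix an entry $e$, and let $P_e$ be the projection onto $Q$ of the corresponding basis matrix, so that $\|P_e\|_F^2\le\tau$. Since $z^k\in Q$, equation (8) can be written as
$$z_e^{k+1}=(1-w_0)z_e^k+\langle P_e,\zeta\rangle-\langle P_e,\ w\circ\phi(z^k)-w_0z^k\rangle.\tag{16}$$
The same identity holds for $\bar z^k$, with $\bar\zeta$ and $\bar w$.

For $\delta\in(0,1]$, split $P_e=a+b$, where $a$ keeps the entries of magnitude above $\delta\tau$. Then $\|a\|_1\le1/\delta$, and $b$ satisfies the hypotheses of Lemma 7. We compare the two versions of (16) term by term, in $\mathbb E_{\mathcal E}|\cdot|$.

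*The first two terms.* By Lemma 5, they differ by at most $\epsilon_k+2\tau^{1/4}$.

*The large coefficients.* The function $x\mapsto w_{e'}\phi(x)-w_0x$ is $1$-Lipschitz for every entry $e'$. So replacing $z^k$ by $\bar z^k$ in $\langle a,\ w\circ\phi(z^k)-w_0z^k\rangle$ costs at most $\epsilon_k/\delta$. Replacing $w$ by $\bar w$ then costs
$$\mathbb E_{\mathcal E}|\langle a\circ\phi(\bar z^k),\ w-\bar w\rangle|\le2\tau^{1/4}.$$
Lemma 5 applies here because $\bar z^k$ is deterministic.

*The small coefficients.* We bound each version separately. By Hölder's inequality and Lemma 7,
$$\mathbb E_{\mathcal E}|\Gamma|\le\Pr(\mathcal E)^{-\tau}\|\Gamma\|_{L^{1/\tau}}\le C(\sqrt\tau+\delta).$$
For the deterministic version, use $|\phi(x)|\le|x|$ and $|\phi(x)-x|\le x^2$. By Lemmas 5 and 6,
$$|\langle b,\ \bar w\circ\phi(\bar z^k)-w_0\bar z^k\rangle|\le\delta\tau\big(\|\bar w-w_0\|_F\|\bar z^k\|_F+\|\bar z^k\|_F^2\big)\le C\delta.$$

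Altogether, for every $k<K$ and $\delta\in(0,1]$,
$$\epsilon_{k+1}\le(1+1/\delta)\,\epsilon_k+C(\delta+\tau^{1/4}),\qquad\epsilon_0=0.$$
Take $\delta=\tau^{2^{-k-3}}$ at step $k$. Induction gives $\epsilon_k\le C\tau^{2^{-k-2}}$ for $k\le K$. Since $K$ depends only on $\rho$ and $\kappa$, this contradicts $\epsilon_K\ge1$ for small $\tau$. Hence (15) holds.

After enlarging the constant, we have $\Pr(|Z_{ij}|>t)\le Ce^{-\kappa_1/\tau}$ for every $\tau$. It remains to insert the factor $\tau_{ij}=\|\mathbf x_i\|_2^2\|\mathbf y_j\|_2^2$. If $\tau_{ij}=0$, then $Z_{ij}=0$. Otherwise (11), (12) and Gaussian concentration give
$$\Pr(|Z_{ij}|>t)\le2e^{-t^2/(8\Lambda^2\tau_{ij})}.$$
Take the geometric mean of the two bounds, with weights $\kappa/\kappa_1$ and $1-\kappa/\kappa_1$. Since $e^{-x}\le1/x$ for $x>0$, the result is at most $C\tau_{ij}e^{-\kappa/\tau}$. □

### 6.6. Proof of Lemma 4

The matrix $W$ is odd and $2\Lambda$-Lipschitz in $g$. By (7), each entry of $\mathcal P_TW$ is centered and has Lipschitz constant at most $C\sqrt{\mu_0\mu_1rd}/n$. Apply (9) with $p=q$. Taking the maximum over the $n^2$ entries costs a factor $n^{2/q}=e^{1/5}$. This proves the first bound.

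For the second, let $M$ be the indicator matrix of $\{|Z_{ij}|\ge2t\}$, and let $m$ be its largest row or column sum. Put $\chi(x)=\min\{(|x|/t-1)_+,1\}$. The sum of row $i$ of $M$ is at most $\sigma_i^2$, where
$$\sigma_i=\Big(\sum_j\chi(Z_{ij})^2\Big)^{1/2}.$$
The function $\sigma_i$ is $C$-Lipschitz in $g$. Since $\|\mathbf x_i\|_2\le1$ and $\sum_j\|\mathbf y_j\|_2^2=d$, Lemma 3 gives $\mathbb E\sigma_i^2\le Cde^{-\kappa/\tau}$. Columns are treated in the same way. Applying (9) and taking the maximum over the $2n$ rows and columns, we obtain
$$\|\sqrt m\|_{L^q}\le C\sqrt{de^{-\kappa/\tau}+\log n}.\tag{17}$$

Since $\mathbb EW=0$, Proposition 1 gives
$$\mathbb E\|W\|^q\le(\pi/2)^q\,\mathbb E\|DW(g)g'\|^q.$$
Condition on $g$. Entries of $W$ outside the support of $M$ vanish in a neighborhood of $g$. So $DW(g)g'$ is a centered Gaussian matrix supported on $M$, and its covariance operator is dominated by that of $2\Lambda M\circ g'$. The latter matrix has the law of the former plus an independent centered Gaussian matrix. By Jensen's inequality,
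$$\mathbb E_{g'}\|DW(g)g'\|^q\le(2\Lambda)^q\,\mathbb E_{g'}\|M\circ g'\|^q.$$

The function $g'\mapsto\|M\circ g'\|$ is $1$-Lipschitz. Proposition 2 and (9) therefore bound its conditional $L^q$ norm by $C(\sqrt m+\sqrt{\log n})$. Averaging over $g$ and using (17) completes the proof. □
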